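# The weakest constraint qualification for bounded multipliers under elastic safeguarding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when augmented Lagrangian methods with an elastic safeguard, or with no safeguard, produce bounded multipliers. For a rigid safeguard, the error bound condition is known to be the weakest constraint qualification with this property. We show that the answer changes as soon as the safeguard grows, at any geometric rate. The exact condition is then an integral relaxation of pseudonormality, which we call Dini pseudonormality. If all accumulation points of a bounded primal sequence are feasible and satisfy it, the whole dual sequence is bounded. If it fails at a feasible point, there is an objective function for which strict local minimizers of the subproblems converge to that point while the multipliers are unbounded. The condition is implied by the usual constant rank conditions, but not by quasinormality. For subanalytic constraints, it amounts to the error bound together with a persistence property of singular multipliers.

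**AMS MSC.** 49M37, 65K05, 90C30, 90C46.

## 1 Introduction

Consider the problem

$$
\operatorname*{minimize}_x\quad f(x)\quad\text{subject to}\quad g(x)\le 0,\quad h(x)=0 \tag{NLP}
$$

with continuously differentiable data $f\colon\mathbb R^n\to\mathbb R$, $g\colon\mathbb R^n\to\mathbb R^m$, and $h\colon\mathbb R^n\to\mathbb R^\ell$.

A safeguarded augmented Lagrangian method (ALM) projects the current multiplier onto a box before passing it to the next subproblem [2]. The multiplier that the subproblem returns is not confined to the box. Its boundedness has to be proved, and it is what makes a primal accumulation point stationary with a computed certificate.

Birgin, De Marchi, and Mehlitz [10] let the box grow whenever the penalty parameter is reduced. They show that this *elastic* ALM retains the main primal guarantees of the *rigid* one. For the multipliers, much less is known. A rigid box erases all but a bounded part of the history in each iteration, whereas a growing box allows small dual errors to add up. This raises the following question.

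*Which property of the constraints prevents this accumulation, and is it the same property as for a rigid safeguard?*

**Contribution.** Write $c=(g,h)$, and let $r(x)$ be the vector of constraint violations. Given a singular multiplier $d$ at a feasible point $\bar x$, let $\psi(t)$ be the largest value of $\langle d,c(x)\rangle$ over points near $\bar x$ with $\|r(x)\|\le t$. One always has $\psi(t)=O(t)$, and pseudonormality asks for $\psi\equiv0$. We call $\bar x$ *Dini pseudonormal* if, for every such $d$,

$$
\int_0^1\frac{\psi(t)}{t^2}\,dt<\infty .
$$

We obtain three results.

1. Dini pseudonormality is sufficient for bounded multipliers (Theorem 3.3). The primal sequence need not converge, and the subproblem tolerances need only be bounded. The result includes the classical ALM without safeguard.
2. For constraints with locally Lipschitz derivatives, it is also necessary (Theorem 4.3). This holds for every growth rate of the safeguard, even if all subproblems are solved to exact local optimality.
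3. It follows from pseudonormality and, for locally Lipschitz derivatives, from the constant rank of the subspace component condition (CRSC). It is strictly stronger than the error bound, and it can fail under quasinormality (Section 5).

Thus there are constraint systems on which every rigid safeguard keeps the multipliers bounded and no elastic one does. As a by-product, we settle the question on equality multipliers left open at the end of [10, §3.3].

**Outline.** Section 2 introduces the method and the new condition. Sections 3 and 4 prove sufficiency and necessity. Section 5 compares the condition with known ones, and Section 6 concludes.

### 1.1 Literature review

**Rigid safeguards.** Dual boundedness was proved under quasinormality in [3] and under relaxed quasinormality in [5]. Andreani, Haeser, Prado, and Secchin [4] showed that, for constraints with locally Lipschitz derivatives, the error bound is the weakest sufficient constraint qualification. Kanzow and Krüger [16] extended the sufficiency to composite objectives. These arguments use the a priori bound on the multiplier estimates. Our characterization is the counterpart of [4] when there is no such bound.

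**Elastic safeguards and the classical method.** Elastic safeguarding was introduced for convex problems in [12]. Without convexity, the classical ALM can fail where the safeguarded one succeeds [17]. The closest results to ours are those of Birgin, Haeser, Maculan, and Ramirez [11] and of [10, §3.3], which bound the multipliers under *extended strong quasinormality*. This condition already fails for the affine systems $h(x)=(x,x)$ and $g(x)=(x,-x)$. In [10], an additional assumption on the iterates is imposed. It is verified there when the primal sequence converges and the equality multipliers are rigidly safeguarded.

**Products of projections.** For affine constraints, the multiplier update is a projection onto a moving polyhedron with fixed normals. Arbitrary products of projections onto finitely many hyperplanes, affine subspaces, or polyhedra have bounded orbits [1, 18, 8]. Lyapunov functions adapted to the faces of a polyhedron are a standard tool for the Skorokhod problem [14]. Lemma 3.2 borrows this idea. Our version is also monotone under clipping and tolerates an angular error, which is what nonlinear constraints require.

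### 1.2 Notation

We use the Euclidean norm. We write $\mathbb B_\delta(x)$ for closed balls and $\Pi_C$ for the projection onto a closed convex set $C$. Set

$$
N:=m+\ell,\qquad c:=(g,h),\qquad Q:=\mathbb R^m_+\times\mathbb R^\ell,\qquad r(x):=\Pi_Q(c(x))=(\max\{0,g(x)\},h(x)).
$$

Multipliers are stacked as $y=(\mu,\lambda)\in Q$. We write $\hat y\preceq y$ if each $\hat y_i$ lies between $0$ and $y_i$.

We use Hoffman's lemma [15]: the distance from a point to the solution set of a solvable linear system is at most a constant times the residual, and the constant depends only on the matrix. In particular, for finitely many polyhedral convex cones $C_s$ there is $H\ge1$ such that, for every nonempty index set $J$ and every $v$,

$$
\operatorname{dist}\Big(v,\bigcap_{s\in J}C_s\Big)\le H\max_{s\in J}\operatorname{dist}(v,C_s). \tag{1}
$$

## 2 Augmented Lagrangian framework

### 2.1 The method

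Fix a box $Y=[0,\mu_{\max}]\times[\lambda_{\min},\lambda_{\max}]$ with $\mu_{\max}>0$ and $\lambda_{\min}<0<\lambda_{\max}$. Infinite bounds are allowed. The $k$-th subproblem is to minimize

$$
\mathcal L_k(x):=f(x)+\frac1{2\upsilon_k}\big\|\Pi_Q(c(x)+\upsilon_k\hat y^k)\big\|^2 .
$$

**Algorithm 1.** Choose $\upsilon_0>0$, $\tau,\gamma\in(0,1)$, $\eta\ge\gamma$, and $\hat y^0\in Y$. Set $\varrho_0=1$ and $V_{-1}=+\infty$. For $k=0,1,2,\dots$:

1. Find $x^k$ with $\|\nabla\mathcal L_k(x^k)\|\le\varepsilon_k$.
2. Set $y^k=\Pi_Q(\hat y^k+c(x^k)/\upsilon_k)$ and $V_k=\upsilon_k\max\{\|\mu^k-\hat\mu^k\|,\|\lambda^k-\hat\lambda^k\|\}$.
3. If $V_k\le\tau V_{k-1}$, set $(\upsilon_{k+1},\varrho_{k+1})=(\upsilon_k,\varrho_k)$. Otherwise, set $(\upsilon_{k+1},\varrho_{k+1})=(\gamma\upsilon_k,\eta\varrho_k/\gamma)$.
4. Set $\hat y^{k+1}=\Pi_{\varrho_{k+1}Y}(y^k)$.

For finite bounds and $\eta\in(\gamma,\sqrt\gamma)$, this is the elastic ALM of [10] with estimates selected by projection. The choice $\eta=\gamma$ gives the rigid ALM, and $Y=Q$ gives the classical one.

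We have $\nabla\mathcal L_k(x^k)=\nabla f(x^k)+c'(x^k)^\top y^k$ and $\hat y^{k+1}\preceq y^k$. A componentwise inspection of Step 2 gives

$$
y^k_i\ne0\ \Longrightarrow\ c_i(x^k)=\upsilon_k(y^k_i-\hat y^k_i)\ \text{ and }\ |c_i(x^k)|\le V_k, \tag{2}
$$

$$
\max\{\|r(x^k)\|,V_k\}\le\upsilon_k\|y^k-\hat y^k\|\le\sqrt2\,V_k,\qquad
\|y^k\|\le\|\hat y^k\|+\|r(x^k)\|/\upsilon_k . \tag{3}
$$

If $\upsilon_k\downarrow0$, we split the iterations into *phases* $K_j:=\{k\mid\upsilon_k=\gamma^j\upsilon_0\}=\{a_j,\dots,b_j\}$. The test in Step 3 fails only at the end of a phase, so

$$
V_k\le\tau^{k-a_j}V_{a_j}\qquad(a_j\le k<b_j). \tag{4}
$$

### 2.2 Dini pseudonormality

The cone of *singular multipliers* at $x\in\mathbb R^n$ is

$$
S(x):=\{d\in Q\mid c'(x)^\top d=0,\ \ d_i=0\text{ whenever }i\le m\text{ and }g_i(x)<0\}.
$$

For feasible $x$, the last requirement means $\langle d,c(x)\rangle=0$. The Mangasarian–Fromovitz constraint qualification (MFCQ) states that $S(x)=\{0\}$.

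**Definition 2.1.** Let $\bar x$ be feasible. For $d\in S(\bar x)$, $\delta>0$, and $t\ge0$, put

$$
\psi_{d,\delta}(t):=\max\{\langle d,c(x)\rangle\mid x\in\mathbb B_\delta(\bar x),\ \|r(x)\|\le t\}.
$$

We call $\bar x$ *Dini pseudonormal* if for each $d\in S(\bar x)$ there is $\delta>0$ with $\int_0^1\psi_{d,\delta}(t)\,t^{-2}\,dt<\infty$.

The function $\psi_{d,\delta}$ is nonnegative, and it is nondecreasing in both $t$ and $\delta$. A *Dini function* is a nondecreasing $\psi\colon\mathbb R_+\to\mathbb R_+$ with $\int_0^1\psi(t)t^{-2}dt<\infty$. Monotonicity gives

$$
\Big(1-\frac ab\Big)\frac{\psi(a)}a\le\int_a^b\frac{\psi(t)}{t^2}\,dt\qquad(0<a<b). \tag{5}
$$

Taking $b=2a$ shows that $\psi(t)=o(t)$ as $t\downarrow0$.

The next lemma makes the definition uniform in $d$ and describes the singular multipliers at nearby feasible points.

**Lemma 2.2.** Let $\bar x$ be Dini pseudonormal. Then there are an open neighborhood $U$ of $\bar x$ and a Dini function $\psi$ such that:

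(i) $\langle d,c(x)\rangle\le\|d\|\,\psi(\|r(x)\|)$ for all $d\in S(\bar x)$ and $x\in U$;

(ii) $S(x)=\{d\in S(\bar x)\mid\langle d,c(x)\rangle=0\}$ for all feasible $x\in U$.

*Proof.* The cone $S(\bar x)$ has finitely many generators $d^1,\dots,d^p$. By Carathéodory's theorem, each $d\in S(\bar x)$ is a nonnegative combination of linearly independent generators. Its coefficients are then at most $C\|d\|$, with $C$ independent of $d$. So (i) holds with $\psi=C\sum_s\psi_{d^s,\delta}$ for small $\delta$.

Let $x\in U$ be feasible, and let $F$ denote the right-hand side in (ii). For $d\in F$ and $v\in\mathbb R^n$, we have $\|r(x+tv)\|=O(t)$. Hence (i) gives $\langle d,c(x+tv)\rangle\le o(t)$ as $t\downarrow0$. This forces $c'(x)^\top d=0$, so $F\subseteq S(x)$.

For the converse, put $A=c'(\bar x)$ and $T=\{d\in Q\mid\langle d,c(x)\rangle=0\}$. Shrink $U$ so that constraints inactive at $\bar x$ are inactive on $U$. Then $F=\{d\in T\mid A^\top d=0\}$. Only finitely many cones $T$ occur, so Hoffman's lemma provides $H$, independent of $x$, with $\operatorname{dist}(d,F)\le H\|A^\top d\|$ for $d\in T$.

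Let $d\in S(x)$ and $d'=\Pi_F(d)$. Since $A^\top d'=0$ and $c'(x)^\top(d-d')=0$, we find

$$
\|d-d'\|\le H\|A^\top(d-d')\|\le H\|A-c'(x)\|\,\|d-d'\|.
$$

Shrinking $U$ until $H\|A-c'(x)\|<1$ yields $d=d'\in F$. ∎

## 3 Sufficiency

In this section, Step 4 of Algorithm 1 enters the proof of boundedness only through $\hat y^{k+1}\preceq y^k$. The bound therefore also holds if large multipliers are rescaled or reset to zero.

We first show that the progress measure vanishes along asymptotically feasible sequences.

**Lemma 3.1.** If Algorithm 1 generates a sequence with $r(x^k)\to0$, then $V_k\to0$.

*Proof.* If $\{\upsilon_k\}$ is eventually constant, then $V_k\le\tau V_{k-1}$ for all large $k$, and the claim follows.

Otherwise, put $\sigma_j=\max_{k\in K_j}\upsilon_k\|y^k\|$ and $\beta_j=\max_{k\in K_j}\|r(x^k)\|$. By (3) and $\|\hat y^k\|\le\|y^{k-1}\|$, we have for $j\ge1$

$$
\sigma_j\le\gamma\sigma_{j-1}+\sum_{k\in K_j}\|r(x^k)\|,\qquad V_{a_j}\le2\sigma_{j-1}+\beta_j .
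$$

Bound the first $p$ terms and the last term of the sum by $\beta_j$, and the others by (3) and (4). This gives

$$
\sigma_j\le\gamma\sigma_{j-1}+(p+1)\beta_j+\frac{\sqrt2\,\tau^p}{1-\tau}(2\sigma_{j-1}+\beta_j).
$$

For a large fixed $p$, the total coefficient of $\sigma_{j-1}$ is less than one. Since $\beta_j\to0$, we obtain $\sigma_j\to0$. Then (3) yields $V_k\to0$. ∎

### 3.1 A Lyapunov function for the multipliers

A large multiplier is nearly singular in direction, but it need not be singular. We construct a substitute for the norm whose supporting functional at a nearly singular vector is exactly singular.

**Lemma 3.2.** Let $C_1,\dots,C_p\subseteq\mathbb R^N$ be polyhedral convex cones. There are $\Psi\colon\mathbb R^N\to\mathbb R$ and $\zeta>0$ with the following properties.

(i) We have $\|y\|\le\Psi(y)\le2\|y\|$, and $\hat y\preceq y$ implies $\Psi(\hat y)\le\Psi(y)$.

(ii) For each $y\neq0$ there is $d\in\mathbb R^N$ with $\|d\|\le2$ such that

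- $\langle d,y\rangle=\Psi(y)$ and $\langle d,v\rangle\le\Psi(v)$ for all $v$,
- $d_i=0$ whenever $y_i=0$,
- $d\in C_s$ whenever $\operatorname{dist}(y,C_s)\le\zeta\|y\|$.

*Proof.* Let $\mathcal C$ consist of $C_1,\dots,C_p$ and the $N$ coordinate hyperplanes, and let $H$ satisfy (1) for this family. Put $B=66H^2$ and $\alpha_j=B^{-j-1}$. For a unit vector $e$, let $\nu(e)$ be the number of members of $\mathcal C$ that do not contain $e$. Define

$$
\Psi(y):=\max_{\|e\|=1}\ (1+\alpha_{\nu(e)})\sum_{i=1}^N\max\{0,e_iy_i\},\qquad\zeta:=\sqrt{2\alpha_{|\mathcal C|}} .
$$

The maximum is attained because $\nu$ is lower semicontinuous. Property (i) is immediate.

For (ii), we may assume $\|y\|=1$. Let $e$ be a maximizer, and put $\alpha=\alpha_{\nu(e)}$ and $b=\sqrt{2\alpha}\ge\zeta$. Let $\tilde e$ arise from $e$ by setting to zero all entries with $e_iy_i\le0$. Then $\langle\tilde e,y\rangle=\Psi(y)/(1+\alpha)\ge1-\alpha$. Hence $1-\alpha\le\|\tilde e\|\le1$, and

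$$
\|e-\tilde e\|^2=1-\|\tilde e\|^2\le b^2,\qquad\|\tilde e-y\|^2\le b^2 .
$$

We claim that every $C\in\mathcal C$ with $\operatorname{dist}(e,C)\le2b$ contains $e$. Suppose that some such $C$ does not. Let $e'$ be the projection of $e$ onto the intersection of $C$ with all members of $\mathcal C$ that contain $e$. By (1),

$$
\|e'-y\|\le2Hb+2b\le4Hb,\qquad\text{so}\qquad\|e'-y\|^2\le32H^2\alpha<1 .
$$

Thus $e'\ne0$. The unit vector $e''=e'/\|e'\|$ satisfies $\nu(e'')\le\nu(e)-1$ and

$$
\langle e'',y\rangle\ge\sqrt{1-\|e'-y\|^2}\ge1-32H^2\alpha .
$$

Using $B\alpha\le1$, we arrive at the contradiction

$$
\Psi(y)\ge(1+B\alpha)(1-32H^2\alpha)\ge1+(B-64H^2)\alpha>1+\alpha\ge\Psi(y).
$$

This proves the claim.

If $e_iy_i\le0$, then $|e_i|\le b$, and the claim for the $i$-th coordinate hyperplane gives $e_i=0$. Therefore $e=\tilde e$. If $\operatorname{dist}(y,C_s)\le\zeta$, then $\operatorname{dist}(e,C_s)\le2b$, and the claim gives $e\in C_s$. So $d=(1+\alpha)e$ has all the required properties. ∎

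### 3.2 Boundedness of the dual sequence

We can now prove the first main result.

**Theorem 3.3.** Let $\{(x^k,y^k)\}$ be generated by Algorithm 1 with bounded $\{\varepsilon_k\}$. Assume that $\{x^k\}$ is bounded and that each of its accumulation points is feasible and Dini pseudonormal. Then $\{y^k\}$ is bounded. Moreover:

(i) $V_k=O(\upsilon_k)$;

(ii) if $\varepsilon_k\to0$, each accumulation point of $\{(x^k,y^k)\}$ is a Karush–Kuhn–Tucker (KKT) pair of (NLP);

(iii) if $\eta>\gamma$ and $\upsilon_k\downarrow0$, then $\hat y^{k+1}=y^k$ for all large $k$.

*Proof.* The assumptions give $r(x^k)\to0$, so $V_k\to0$ by Lemma 3.1. Once $\{y^k\}$ is known to be bounded, (i) follows from (3), (ii) from (2), and (iii) from $\varrho_k\to\infty$.

If $\{\upsilon_k\}$ is eventually constant, then $\sum_kV_k<\infty$, and (3) shows that $\{y^k\}$ is bounded. We may thus assume $\upsilon_k\downarrow0$. The proof has three steps.

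▷ *Large multipliers are nearly singular.* The set of accumulation points of $\{x^k\}$ is compact. Cover it by finitely many neighborhoods $U_s$ from Lemma 2.2, belonging to accumulation points $\bar x^s$. Let $\psi$ be the sum of the associated Dini functions, and take $\Psi$ and $\zeta$ from Lemma 3.2 for the cones $C_s=S(\bar x^s)$.

We claim that there is $R>0$ such that $\|y^k\|>R$ implies

$$
x^k\in U_s\quad\text{and}\quad\operatorname{dist}(y^k,C_s)\le\zeta\|y^k\|\quad\text{for some }s. \tag{6}
$$

Otherwise, (6) fails along a subsequence on which $\|y^k\|\to\infty$, $y^k/\|y^k\|\to d$, and $x^k\to x\in U_s$ for some $s$. As $c'(x^k)^\top y^k$ is bounded, $c'(x)^\top d=0$. If $d_i\ne0$, then (2) and $V_k\to0$ give $c_i(x)=0$. Hence $d\in S(x)$, and $S(x)\subseteq C_s$ by Lemma 2.2(ii). So (6) holds far along this subsequence, a contradiction.

▷ *Growth in one iteration.* Put $Z_k=\max\{2R,\Psi(y^0),\dots,\Psi(y^k)\}$. We show that

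$$
Z_k\le Z_{k-1}+\frac2{\upsilon_k}\psi(\|r(x^k)\|)\qquad(k\ge1). \tag{7}
$$

If $\|y^k\|\le R$, then $Z_k=Z_{k-1}$. Otherwise, take $s$ from (6) and $d$ from Lemma 3.2(ii) for $y=y^k$. Then $d\in C_s$, and $d$ vanishes wherever $y^k$ does. By (2), Lemma 3.2, and Lemma 2.2(i),

$$
\Psi(y^k)=\langle d,\hat y^k\rangle+\frac{\langle d,c(x^k)\rangle}{\upsilon_k}\le\Psi(y^{k-1})+\frac2{\upsilon_k}\psi(\|r(x^k)\|).
$$

This proves (7).

▷ *Summation over the phases.* Put $W_j=Z_{b_j}$ and $t_j=3\gamma^j\upsilon_0W_j$. For $j\ge1$ and $k\in K_j$, we have $\|y^k\|,\|\hat y^k\|\le W_j$. Thus (3) and (4) give

$$
\|r(x^k)\|\le\tau^{k-a_j}t_j\quad(a_j\le k<b_j),\qquad\|r(x^{b_j})\|\le t_j . \tag{8}
$$

Summing (7) over $K_j$ yields

$$
(1-\theta_j)W_j\le W_{j-1},\qquad\text{where}\quad\theta_j:=\frac6{t_j}\sum_{k\in K_j}\psi(\|r(x^k)\|). \tag{9}
$$

By (8), $\sum_{k\in K_j}\|r(x^k)\|\le2t_j/(1-\tau)$. Since $r(x^k)\to0$ and $\psi(t)=o(t)$, it follows that $\theta_j\to0$.

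By (9), there are then $\kappa\in(\gamma,1)$ and $j_0$ such that $t_{j_0}\le1$, and $\theta_j\le1/2$ and $t_j\le\kappa t_{j-1}$ for all $j>j_0$. For fixed $i\ge0$, apply (5) on the consecutive intervals $[\tau^it_j,\tau^it_{j-1}]$ to obtain

$$
\sum_{j>j_0}\frac{\psi(\tau^it_j)}{t_j}\le\frac{\tau^i}{1-\kappa}\int_0^1\frac{\psi(t)}{t^2}\,dt .
$$

By (8), $\theta_j\le12\sum_{i\ge0}\psi(\tau^it_j)/t_j$. Hence $\sum_j\theta_j<\infty$, and (9) shows that $\{W_j\}$ is bounded. Since $\|y^k\|\le Z_k$, the proof is complete. ∎

## 4 Necessity

Throughout this section, $\bar x$ is feasible but not Dini pseudonormal, and $c'$ has Lipschitz constant $L$ near $\bar x$. Fix a unit vector $d\in S(\bar x)$ with

$$
\int_0^1\psi_{d,\delta}(t)\,t^{-2}\,dt=\infty\qquad\text{for all }\delta>0. \tag{10}
$$

Then $\psi_{d,\delta}(t)>0$ for all $\delta,t>0$. Points with $\langle d,c(x)\rangle>0$ are infeasible, so infeasible points accumulate at $\bar x$.

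We will start from $\hat y^0=0$ and keep all iterates near $\bar x$. Constraints inactive at $\bar x$ then keep the multiplier zero and do not affect $V_k$, so we discard them. With $A=c'(\bar x)$, we now have

$$
c(\bar x)=0,\qquad S:=S(\bar x)=\{y\in Q\mid A^\top y=0\}.
$$

Call $I\subseteq\{1,\dots,N\}$ *admissible* if it contains all equality indices. For such $I$, put $Q_I=\{y\in Q\mid y_i=0\text{ for }i\notin I\}$ and $S_I=S\cap Q_I$.

The construction alternates between two kinds of iterations. The first pushes the multiplier in direction $d$. The second returns it to $S$ without losing this gain.

### 4.1 Two auxiliary results

The first lemma provides the returning iterations.

**Lemma 4.1.** There are $q\in(0,1)$ and $H>0$ such that:

(i) $\operatorname{dist}(\Pi_S(v),S_I)\le q\operatorname{dist}(v,S_I)$ for all admissible $I$ and all $v\in Q_I$;

(ii) for each $v\in\mathbb R^N$ there is $\xi\in\mathbb R^n$ with $\|\xi\|\le H\|v\|$ and $\Pi_Q(v+A\xi)=\Pi_S(v)$.

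*Proof.* By (1), there is $H_0>1$ with $\operatorname{dist}(v,S_I)\le H_0\operatorname{dist}(v,S)$ for all admissible $I$ and $v\in Q_I$. Since $S_I\subseteq S$, the projection inequality gives

$$
\operatorname{dist}^2(\Pi_S(v),S_I)\le\operatorname{dist}^2(v,S_I)-\operatorname{dist}^2(v,S)\le(1-H_0^{-2})\operatorname{dist}^2(v,S_I).
$$

This is (i).

For (ii), put $p=\Pi_S(v)$. The normal cone to $S$ at $p$ is $\mathcal N_Q(p)+\operatorname{range}A$, where $\mathcal N_Q(p)$ is the normal cone to $Q$. So the linear system $v-p+A\xi\in\mathcal N_Q(p)$ has a solution $\xi$, and every solution satisfies $\Pi_Q(v+A\xi)=p$. The residual at $\xi=0$ is at most $\|v-p\|\le\|v\|$, and only finitely many normal cones occur. Hoffman's lemma gives the bound on $\xi$. ∎

The second lemma provides the pushing iterations. At the selected points, each constraint is either nearly active or so slack that its multiplier will be erased.

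**Lemma 4.2.** For each $M\ge1$ there is an admissible $I$ with the following property. For all $\delta,\epsilon>0$, there are points $w^j\in\mathbb B_\delta(\bar x)$ and numbers $\omega_j\in\{\gamma^i\upsilon_0\mid i=0,1,\dots\}$ with $\omega_{j+1}\le\gamma^2\omega_j$ such that the vectors $u^j=c(w^j)/\omega_j$ satisfy

$$
|u^j_i|\le\epsilon\ \ (i\in I),\qquad u^j_i\le-M\epsilon\ \ (i\notin I),\qquad\langle d,u^j\rangle>0,\qquad\sum_j\langle d,u^j\rangle=\infty .
$$

*Proof.* Choose an integer $p\ge2$ with $\Gamma:=\gamma^{-p}\ge M/\gamma$, and put $t_j=\Gamma^{-j}$. Fix $\delta>0$ and write $\psi=\psi_{d,\delta}$. Since $\int_{t_{j+1}}^{t_j}\psi(t)t^{-2}dt\le\Gamma\psi(t_j)/t_j$, condition (10) gives $\sum_j\psi(t_j)/t_j=\infty$.

Let $w^j$ attain the maximum defining $\psi(t_j)$. One of the $m+1$ intervals $[-\Gamma^{s+1}t_j,-\Gamma^st_j)$, $s=0,\dots,m$, contains none of the numbers $g_i(w^j)$. For this $s$, the set $I=\{i\mid c_i(w^j)\ge-\Gamma^st_j\}$ is admissible, and

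$$
|c_i(w^j)|\le\Gamma^st_j\ \ (i\in I),\qquad c_i(w^j)<-\Gamma^{s+1}t_j\ \ (i\notin I).
$$

There are finitely many pairs $(s,I)$. So one of them occurs on a set of indices $j$ over which $\sum\psi(t_j)/t_j$ still diverges. Keep only these indices.

Given $\epsilon>0$, let $\omega_j$ be the number of the form $\gamma^i\upsilon_0$, $i\in\mathbb Z$, with $\gamma\epsilon\omega_j<\Gamma^st_j\le\epsilon\omega_j$. The ratio $\omega_j/t_j$ does not depend on $j$. After dropping finitely many indices and renumbering, all the stated properties hold.

The set $I$ found in this way depends on $\delta$ but not on $\epsilon$. A set that works for one radius works for all larger radii, and there are finitely many sets. Hence one of them works for all $\delta$. ∎

### 4.2 Construction of an unbounded dual sequence

**Theorem 4.3.** Let $\bar x$ be feasible but not Dini pseudonormal, and let $g'$ and $h'$ be Lipschitz near $\bar x$. Fix any $\upsilon_0$, $\tau$, $\gamma$, $Y$, and $\eta>\gamma$. Then there are a continuously differentiable $f$ and a sequence generated by Algorithm 1, with $\hat y^0=0$ and $\varepsilon_k=0$, such that

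- $x^k\to\bar x$,
- each $x^k$ is a strict local minimizer of $\mathcal L_k$,
- $\{y^k\}$ is unbounded.

The same sequence is generated for $f\equiv0$ with suitable tolerances $\varepsilon_k\to0$.

*Proof.* Steps 2–4 of Algorithm 1 do not involve $f$. So any list of points $x^0,x^1,\dots$ determines all multipliers and parameters. We construct pairwise distinct points $x^k\ne\bar x$ with

$$
x^k\to\bar x,\qquad c'(x^k)^\top y^k\to0,\qquad\sup_k\|y^k\|=\infty, \tag{11}
$$

and define $f$ at the end.

Take $q$ and $H$ from Lemma 4.1, and put

$$
M=\frac{4\sqrt N}{1-q},\qquad\bar q=\frac{1+q}2,\qquad\epsilon_s=\frac{\bar q^{\,s}}{2\sqrt N}.
$$

Take $I$ from Lemma 4.2 for this $M$, and write $D(y)=\operatorname{dist}(y,S_I)$. Choose $\delta_s\downarrow0$ such that $c'$ is $L$-Lipschitz and $\|c'(x)-A\|\le s^{-2}$ on $\mathbb B_{\delta_s}(\bar x)$.

For a finite list of points, let $y$ be the last multiplier, $V$ the last progress measure, and $\upsilon,\varrho$ the parameters of the next iteration. For the empty list, $y=0$ and $V=+\infty$.

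▷ *Moves.* Suppose that $y\in\varrho Y$. A *move to* $x$ appends the two points $\bar x$ and $x$ to the list. The first leaves $y$ unchanged, has progress measure zero, and passes the test in Step 3. The second replaces $y$ by $\Pi_Q(y+c(x)/\upsilon)$.

We only make moves that change $y$. By (3), this includes every move to an infeasible point. The second progress measure is then positive, so the test fails and $\upsilon$ becomes $\gamma\upsilon$.

Suppose that $y$ lies in the interior of $\varrho Y$ relative to $Q$. By moving to infeasible points very close to $\bar x$, we can lower $\upsilon$ to any smaller value $\gamma^i\upsilon_0$ while changing $y$ as little as we wish. We call this *waiting*.

▷ *Stages.* The list is built in stages $s=1,2,\dots$. Before stage $s$ we require

$$
\|y\|<s,\qquad D(y)<M\epsilon_s,\qquad V>0,\qquad y\text{ is interior to }\varrho Y\text{ relative to }Q. \tag{$12_s$}
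$$

The empty list satisfies $(12_1)$. Stage $s$ will append finitely many points from the interior of $\mathbb B_{\delta_s}(\bar x)$, whose multipliers satisfy

$$
\|y^k\|<s+1,\qquad D(y^k)<2M\epsilon_s . \tag{13}
$$

It will end with $(12_{s+1})$ and $\|y\|>s-1$.

Write $\epsilon=\epsilon_s$ and $C=LH^2(s+1)^2$. Take $w^j,\omega_j,u^j$, $j\ge1$, from Lemma 4.2 for $\delta=\delta_s/2$ and this $\epsilon$. After dropping finitely many terms, we may assume

$$
\omega_1\le\upsilon,\qquad H(s+1)\omega_1<\delta_s,\qquad C\omega_1\le\epsilon .
$$

Because $\eta>\gamma$, we may also assume that $Q\cap\mathbb B_{s+1}(0)$ lies in the relative interior of $\varrho Y$ once the penalty parameter has reached $\omega_1$. The safeguard will then never act during the stage.

Cycle $j=1,2,\dots$ of the stage starts from a state with $\|y\|<s$, $D(y)<M\epsilon$, and $\upsilon\ge\omega_j$. It has three parts.

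(a) Wait until $\upsilon=\omega_j$. Do so while preserving the two strict inequalities, and such that the new multiplier $y'$ satisfies $\|y'-y\|\le\omega_j$.

(b) Move to the infeasible point $w^j$, obtaining $y''=\Pi_Q(y'+u^j)$. For $i\notin I$, we have $y_i'\le D(y')<M\epsilon$ and hence $y''_i=0$. Therefore $y''=\Pi_{Q_I}(y'+\tilde u)$, where $\tilde u$ is $u^j$ with the entries outside $I$ set to zero. Since $\|\tilde u\|\le\sqrt N\epsilon$ and $\Pi_{Q_I}$ is nonexpansive and fixes $S_I$,

$$
\|y''\|<s+\sqrt N\epsilon,\qquad D(y'')<(M+\sqrt N)\epsilon .
$$

(c) The penalty parameter is now $\gamma\omega_j$. Take $\xi$ from Lemma 4.1(ii) for $v=y''$, and put

$$
x=\bar x+\gamma\omega_j\xi,\qquad y'''=\Pi_Q\big(y''+c(x)/(\gamma\omega_j)\big).
$$

Move to $x$ unless $y'''=y''$. In both cases the current multiplier is $y'''$. Taylor's formula gives $\|y'''-\Pi_S(y'')\|\le L\omega_j\|\xi\|^2\le C\omega_j\le\epsilon$. With Lemma 4.1(i), we conclude that

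$$
\|y'''\|<s+2\sqrt N\epsilon\le s+1,\qquad D(y''')<\big(q(M+\sqrt N)+1\big)\epsilon\le\bar qM\epsilon=M\epsilon_{s+1}.
$$

After the cycle, $\upsilon\ge\gamma^2\omega_j\ge\omega_{j+1}$. If $\|y'''\|<s$, the next cycle can start. Otherwise we end the stage, and all its requirements are met.

To see that the stage ends, note that $\langle d,\Pi_K(v)\rangle\ge\langle d,v\rangle$ for every closed convex cone $K$ containing $d$. Applied to $K=Q$ and $K=S$, this gives

$$
\langle d,y'''\rangle\ge\langle d,y\rangle+\langle d,u^j\rangle-(1+C)\omega_j .
$$

Since $\sum_j\langle d,u^j\rangle=\infty$ and $\sum_j\omega_j<\infty$, the norm reaches $s$ after finitely many cycles.

▷ *Making the points distinct.* Within a stage, each test is decided by a strict inequality, namely $0=V_k<\tau V_{k-1}$ or $V_k>\tau V_{k-1}=0$. A small perturbation of the finitely many points of the stage therefore preserves all test outcomes and changes the multipliers continuously. It also preserves (13), $(12_{s+1})$, and $\|y\|>s-1$. Before starting the next stage, we use such a perturbation to make all points different from each other, from the earlier ones, and from $\bar x$.

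For $k$ in stage $s$, the bounds (13) and $A^\top S_I=\{0\}$ give

$$
\|c'(x^k)^\top y^k\|\le2M\|A\|\epsilon_s+(s+1)/s^2 .
$$

Hence (11) holds. This already proves the assertion for $f\equiv0$.

▷ *The objective function.* Put $p^k=-c'(x^k)^\top y^k$. Choose pairwise disjoint balls $\mathbb B_{\rho_k}(x^k)$ with $\rho_k\downarrow0$. Let $\chi$ be a smooth function that equals one near the origin and is supported in the open unit ball. Define $f=\sum_kf_k$, where

$$
f_k(x)=\chi\Big(\frac{x-x^k}{\rho_k}\Big)\Big(\langle p^k,x-x^k\rangle+\|x-x^k\|^{3/2}\Big).
$$

The supports are disjoint, and the $C^1$-norm of $f_k$ is $O(\|p^k\|+\sqrt{\rho_k})$, which tends to zero. So the series converges in $C^1$.

The penalty term of $\mathcal L_k$ has a Lipschitz gradient near $x^k$, and this gradient equals $-p^k$ at $x^k$. Consequently,

$$
\mathcal L_k(x)=\mathcal L_k(x^k)+\|x-x^k\|^{3/2}+O(\|x-x^k\|^2)\qquad(x\to x^k).
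$$

Thus $x^k$ is a strict local minimizer of $\mathcal L_k$. ∎

In this construction $\nabla f(\bar x)=0$, so the limit is a KKT point with multiplier zero. The dual sequence is unbounded although a multiplier exists.

Combining Theorems 3.3 and 4.3 answers the question from the introduction.

**Corollary 4.4.** Let $\bar x$ be feasible, and let $g'$ and $h'$ be Lipschitz near $\bar x$. Fix $\upsilon_0$, $\tau$, $\gamma$, $Y$, and $\eta>\gamma$. The following are equivalent.

(i) The point $\bar x$ is Dini pseudonormal.

(ii) For every continuously differentiable $f$, every sequence generated by Algorithm 1 with bounded $\{\varepsilon_k\}$ and $x^k\to\bar x$ has bounded multipliers.

(iii) Statement (ii) holds for those sequences in which each $x^k$ is a strict local minimizer of its subproblem.

In particular, the answer does not depend on the parameters, and it is the same for the elastic and the classical ALM.

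## 5 Relation to other qualification conditions

### 5.1 Conditions that imply Dini pseudonormality

We recall three conditions.

- A feasible $\bar x$ is *pseudonormal* [9] if, for each $d\in S(\bar x)$, we have $\langle d,c(x)\rangle\le0$ near $\bar x$. This holds under MFCQ and for affine constraints.
- *Extended strong quasinormality* [10, 11] holds at a possibly infeasible $\bar x$ if there is no nonzero $d\in S(\bar x)$ such that, for each $i$ with $d_i\neq0$, the function $d_ic_i$ takes positive values arbitrarily close to $\bar x$.
- *CRSC* [6] holds at a feasible $\bar x$ if $\{\nabla c_i(x)\}_{i\in J}$ has constant rank near $\bar x$. Here $J$ consists of the equality indices and all $i\le m$ with $d_i>0$ for some $d\in S(\bar x)$. The constant rank and constant positive linear dependence conditions, as well as their relaxed versions, imply CRSC [6].

**Proposition 5.1.** A feasible point $\bar x$ is Dini pseudonormal under each of the following conditions:

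(i) pseudonormality;

(ii) extended strong quasinormality;

(iii) CRSC, if $g'$ and $h'$ are Lipschitz near $\bar x$.

*Proof.* Under (i), $\psi_{d,\delta}\equiv0$ for small $\delta$.

Assume (ii), and let $d\in S(\bar x)$. If $d_ic_i\le0$ near $\bar x$, then $\bar x$ is a local maximizer of $d_ic_i$, so $d_i\nabla c_i(\bar x)=0$. Setting all such entries of $d$ to zero therefore gives another element of $S(\bar x)$, and (ii) forces this element to vanish. Hence $d_ic_i\le0$ near $\bar x$ for every $i$, and (i) holds.

Assume (iii), and write $c_J=(c_i)_{i\in J}$, so that $c_J(\bar x)=0$. Below, $C$ is a generic constant. By the rank theorem, for each $x$ near $\bar x$ there is $x'$ with $c_J(x')=c_J(x)$ and $\|x'-\bar x\|\le C\|c_J(x)\|$. Each $d\in S(\bar x)$ is supported in $J$, so Taylor's formula at $\bar x$ gives

$$
|\langle d,c(x)\rangle|=|\langle d,c(x')\rangle|\le C\|d\|\,\|c_J(x)\|^2 . \tag{14}
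$$

Choose $d^\circ\in S(\bar x)$ with $d^\circ_i>0$ for all inequality indices in $J$. Then

$$
\sum_{i\in J,\ i\le m}d^\circ_i\max\{0,-g_i(x)\}=\langle d^\circ,r(x)\rangle-\langle d^\circ,c(x)\rangle .
$$

Together with (14), this yields $\|c_J(x)\|\le C\|r(x)\|+C\|c_J(x)\|^2$. Hence $\|c_J(x)\|\le C\|r(x)\|$ near $\bar x$. Now (14) shows that $\psi_{d,\delta}(t)=O(t^2)$ for small $\delta$. ∎

The next result shows that the conclusions obtained in [10, §3.3] remain valid when the equality multipliers are elastically safeguarded as well. Convergence of the primal sequence is not required.

**Corollary 5.2.** Let $Y$ be bounded, $\eta\in(\gamma,\sqrt\gamma)$, and $\varepsilon_k\to0$. Suppose that Algorithm 1 generates a bounded sequence $\{x^k\}$ and that extended strong quasinormality holds at each of its accumulation points. Then $\{y^k\}$ is bounded, and each accumulation point of $\{(x^k,y^k)\}$ is a KKT pair.

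*Proof.* By [10, §3.2], each accumulation point $\bar x$ is stationary for $\frac12\|r(\cdot)\|^2$. That is, $c'(\bar x)^\top r(\bar x)=0$, so $d=r(\bar x)\in S(\bar x)$. Moreover, $d_ic_i(\bar x)>0$ whenever $d_i\ne0$. Extended strong quasinormality thus forces $r(\bar x)=0$. Now apply Proposition 5.1 and Theorem 3.3. ∎

**Remark 5.3.** A hypothesis on a single accumulation point does not bound the corresponding dual subsequence. Let $n=m=1$, $\ell=0$, and $f\equiv0$, and let $g$ be smooth with $g=0$ near $0$ and $g=1$ near $1$. Extended strong quasinormality holds at $0$. The iterates $0,1,0,1,\dots$ are stationary for their subproblems, and the penalty parameter is reduced at each odd $k$. For $\eta>\gamma$ and odd $k$, we get $\mu^{k+1}\ge\min\{1/\upsilon_k,\varrho_{k+1}\mu_{\max}\}\to\infty$, although $x^{k+1}=0$.

### 5.2 The gap between rigid and elastic safeguards

The *error bound* holds at a feasible point $\bar x$ if the distance from $x$ to the feasible set is at most a constant times $\|r(x)\|$ for $x$ near $\bar x$. We say that *singular multipliers persist* at $\bar x$ if, for all feasible $x$ near $\bar x$,

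$$
d\in S(\bar x),\quad\langle d,c(x)\rangle=0\quad\Longrightarrow\quad c'(x)^\top d=0 .
$$

Persistence turns out to be the additional requirement created by elasticity.

**Theorem 5.4.** If $\bar x$ is Dini pseudonormal, then the error bound holds and singular multipliers persist at $\bar x$. The converse is true in each of the following cases:

(i) $g$ and $h$ are subanalytic, for instance semialgebraic or real analytic;

(ii) $m=0$ and $h'$ is Lipschitz near $\bar x$.

*Proof.* Let $\bar x$ be Dini pseudonormal. Persistence is contained in Lemma 2.2(ii).

We claim that $\|c'(x)^\top r(x)\|\ge\kappa\|r(x)\|$ near $\bar x$ for some $\kappa>0$. Otherwise, there are infeasible points $x^k\to\bar x$ with $r(x^k)/\|r(x^k)\|\to d\in S(\bar x)$. If $d_i\ne0$, then $c_i(x^k)=r_i(x^k)$ for large $k$. Hence $\langle d,c(x^k)\rangle/\|r(x^k)\|\to1$, contradicting Lemma 2.2(i).

The error bound now follows by a standard argument. For $x$ near $\bar x$, let $p$ minimize $\|r(\cdot)\|+\frac\kappa2\|\cdot-x\|$. Then $\|p-x\|\le2\|r(x)\|/\kappa$, so $p$ is near $\bar x$. If $p$ were infeasible, $\|r(\cdot)\|$ would be differentiable at $p$ with a gradient of norm at most $\kappa/2$, contrary to the claim. So $p$ is feasible.

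Conversely, let the error bound and persistence hold on $\mathbb B_{2\delta}(\bar x)$, and let $d\in S(\bar x)$. For $x\in\mathbb B_\delta(\bar x)$, let $p(x)\in\mathbb B_{2\delta}(\bar x)$ be a nearest feasible point.

In case (ii), persistence gives $h'(p(x))^\top d=0$. For small $\delta$, it follows that $\langle d,h(x)\rangle=O(\|x-p(x)\|^2)=O(\|r(x)\|^2)$. Thus $\psi_{d,\delta}(t)=O(t^2)$.

In case (i), let $t_k\downarrow0$, and let $x^k$ attain $\psi_{d,\delta}(t_k)$. Along a subsequence, $x^k\to x$, where $x$ is feasible and $\langle d,c(x)\rangle\ge0$. Hence $\langle d,c(x)\rangle=0$, and persistence gives $c'(x)^\top d=0$. By continuity of $c'$ and the error bound,

$$
\psi_{d,\delta}(t_k)\le\langle d,c(x^k)-c(p(x^k))\rangle=o(\|x^k-p(x^k)\|)=o(t_k).
$$

So $\psi_{d,\delta}(t)=o(t)$. The restriction of $\psi_{d,\delta}$ to $[0,1]$ is bounded and subanalytic. Such a function either vanishes near $0$ or is asymptotic to $at^\alpha$ with $a\ne0$ and $\alpha\in\mathbb Q$ as $t\downarrow0$; see [13]. In the latter case $\alpha>1$. Either way, the integral is finite. ∎

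The first example shows that the gap between rigid and elastic safeguards is nonempty.

**Example 5.5.** Let $m=0$, $h(x)=(x_2e^{x_1},x_2)$, and $\bar x=0$. This system was used in [7] to separate quasinormality from constant positive linear dependence.

We have $S(0)=\mathbb R\,(1,-1)$. Since $h_1$ and $h_2$ always have the same sign, quasinormality holds, and so does the error bound. By [3, 4], every rigidly safeguarded sequence converging to $0$ with $\varepsilon_k\to0$ has bounded multipliers.

However, at the feasible point $(x_1,0)$,

$$
h'(x_1,0)^\top(1,-1)=(0,e^{x_1}-1),
$$

which is nonzero for $x_1\neq0$. So singular multipliers do not persist. By Theorems 5.4 and 4.3, every elastic safeguard admits unbounded multipliers, and so does the classical ALM.

The second example shows that the integral in Definition 2.1 is needed even for $C^\infty$ constraints.

**Example 5.6.** For $p>0$, let $E(s)=\exp(-|s|^{-p})$ with $E(0)=0$. Consider $\ell=0$, $\bar x=0$, and

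$$
g_1(x)=x_2,\qquad g_2(x)=x_1x_2-x_2-E(x_1).
$$

Near the origin, the feasible set is described by $-E(x_1)/(1-x_1)\le x_2\le0$. Adjusting $x_2$ shows that the error bound holds. The cone $S(0)$ is generated by $d=(1,1)$, and both constraints are active only at the origin. So singular multipliers persist for every $p$.

Let $\delta\le1$ and $t<1$. If $\|r(x)\|\le t$ and $\langle d,g(x)\rangle=x_1x_2-E(x_1)>0$, then $|x_2|\le t$ and $E(x_1)<t$. Therefore

$$
\psi_{d,\delta}(t)\le t\,(\log(1/t))^{-1/p}.
$$

For small $t$, the point with $x_1=(2\log(1/t))^{-1/p}$ and $x_2=t$ gives

$$
\psi_{d,\delta}(t)\ge t\,(2\log(1/t))^{-1/p}-t^2 .
$$

Hence the origin is Dini pseudonormal, and bounded multipliers are guaranteed, exactly when $p<1$.

## 6 Conclusions

For constraints with locally Lipschitz derivatives, Dini pseudonormality plays the role for the elastic and the classical ALM that the error bound plays for the rigid one. It extends the dual boundedness results of [10] to all pseudonormal systems and to the constant rank conditions, and no weaker condition on the constraints suffices.

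The elastic and rigid methods were found in [10] to share essentially the same primal convergence and complexity guarantees. Their dual guarantees differ, and the difference cannot be removed by slowing the growth of the safeguard. For subanalytic constraints, it is exactly the persistence of singular multipliers.

Our necessity proof chooses the local minimizers of the subproblems adversarially. Whether a weaker condition suffices for a particular inner solver, such as a descent method started at the previous iterate, remains open.
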